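# Nearly tight worst-case bounds for the Time Window Assignment Vehicle Routing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper bounds what a distributor can lose by promising delivery time windows before demand is known. We study the Time Window Assignment Vehicle Routing Problem (TWAVRP) in its original form: every client has positive demand in every scenario, the fleet is unlimited, waiting is allowed, and costs and travel times satisfy the triangle inequality. We prove that the worst-case ratio between its optimum and the expected cost of routing each scenario separately lies between 2.691 and 2.7. For three equally likely scenarios it lies between 2.127 and 2.134. If the objective is the expected number of vehicles, the ratio for $K$ equally likely scenarios is exactly $1+(1-1/K)h$, where $h=1.691\ldots$ is the harmonic constant of bin packing. The guarantee of 2.7 is achieved in expectation by solving one sampled scenario. No method that uses a fixed number of samples can guarantee less than 2.691, even relative to the TWAVRP optimum.

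**Keywords:** *Vehicle Routing, Time Window Assignment, Worst-Case Analysis, Bin Packing.*
**MSC codes:** *90B06 (Transportation), 90C15 (Stochastic programming), 68W25 (Approximation algorithms).*

## 1 Introduction

In the Time Window Assignment Vehicle Routing Problem (TWAVRP), due to Spliet and Gabor (2015), a distributor first promises each client a time window. Demand is then revealed, and the vehicles are routed so that all promises are kept. The aim is to minimize the expected routing cost.

Such promises help retail stores to plan their staff, but they restrict the distributor. We ask how expensive this restriction can be. The benchmark is a distributor who makes no promises and solves a Vehicle Routing Problem with Time Windows (VRPTW) for each demand scenario, subject only to opening hours. We call the ratio of the two expected costs the *price of consistency*.

Research on the TWAVRP has concentrated on computation. Spliet and Gabor (2015) use branch-price-and-cut. Dalmeijer and Spliet (2016) use branch-and-cut and link the scenarios by precedence inequalities. They report that these inequalities shorten the search but hardly move the root bound. Subramanyam et al. (2018) decompose the problem by scenario, so that the benchmark above is their root bound. They also measure by simulation what is gained by using more scenarios. We are not aware of a tight worst-case analysis of this model.

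A bound of 3 on the price of consistency follows from classical tour partitioning (Haimovich and Rinnooy Kan, 1985; Altinkemer and Gavish, 1987). One fixes a schedule and cuts each overloaded route into consecutive pieces. Zhao and Xiao (2026) show that 3 is the best possible factor for policies that serve a fixed sequence of clients in consecutive trips. Time windows allow more than this, because several vehicles may serve interleaved parts of one route.

In this paper, we show that the worst-case price of consistency lies between 2.691 and 2.7 under the assumptions of Dalmeijer and Spliet (2016), which include positive demands. We refine both bounds by the number of equally likely scenarios and by the largest demand. They coincide when the objective is the number of vehicles. For general costs a gap remains, which is below 0.009 when demands are unrestricted.

The upper bound rests on a new way of splitting a route. Starting from the client farthest from the depot, we work in both directions and keep two vehicles open in each. The lower bound comes from instances on which every time window assignment is expensive. It holds with symmetric costs equal to the travel times, and even if each promised window covers 99% of the client's opening hours. The same instances show that the precedence inequalities cannot remove this gap, and that a fixed number of sampled scenarios is hardly better than one in the worst case.

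Our constants and several tools come from bin packing. We use the weights of Johnson et al. (1974), the closing rule of Csirik and Johnson (2001), and the item sizes of Lee and Lee (1985) and Galambos (1986). The numbers 2.7 and 2.691 also occur in bin packing with conflicts, as guarantees of a heuristic that first colors the items and then packs each color class (Jansen and Öhring, 1997; Epstein and Levin, 2008). In that setting all bins have the same cost, and the lower bound concerns one heuristic.

Three further ideas have precedents in routing. A random initial load is used by Gupta et al. (2012). Planning on a single sample is used by Shmoys and Talwar (2008). The quantity $2c(R)-r(R)$ in our Proposition 4 also appears in Zhao and Xiao (2026), where it bounds the cost of a traveling salesman tour.

Section 2 defines the problem. Section 3 proves the upper bound and Section 4 constructs the worst-case instances. Section 5 states the resulting bounds and their consequences for solution methods, and Section 6 concludes.

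## 2 Problem definition

Let $V'=\{1,\dots,n\}$ be the clients, and let $0$ and $n+1$ be the starting and ending depot. The travel costs $c_{ij}\ge 0$ and travel times $t_{ij}>0$ each satisfy the triangle inequality. They need not be symmetric or related to each other. Every location $i$ has an *exogenous* time window $[s_i,e_i]$. There is an unlimited number of vehicles, whose capacity we scale to 1. Each scenario $\omega$ in a finite set $\Omega$ has a probability $p_\omega$ and demands $0<d_i^\omega\le 1$.

A *route* $R$ is a sequence of distinct clients with service times $t_i\in[s_i,e_i]$. Consecutive service times differ by at least the travel time, and the depot hours are respected. Its cost $c(R)$ includes the two depot arcs. A *routing* for scenario $\omega$ is a set $X$ of routes, each with total demand at most 1, that visits every client once. Its cost is $c(X)=\sum_{R\in X}c(R)$. We assume that routings exist.

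A *time window assignment* $y$ gives each client an *endogenous* window $[y_i,y_i+w_i]\subseteq[s_i,e_i]$ of prescribed width $w_i$, where $0\le w_i\le e_i-s_i$. Let $Z_\omega(y)$ be the least cost of a routing for $\omega$ with all service times in these windows. The TWAVRP is to minimize $Z(y)=\sum_\omega p_\omega Z_\omega(y)$. We denote its optimal value by $\mathrm{OPT}$.

### 2.1 The price of consistency

Let $z_\omega$ be the least cost of any routing for $\omega$, and let $\mathrm{WS}=\sum_\omega p_\omega z_\omega$ be the wait-and-see value. Then $\mathrm{WS}\le\mathrm{OPT}$. For $\mathrm{WS}>0$, the price of consistency is $\mathrm{OPT}/\mathrm{WS}$.

The *fleet objective* is the special case in which $c_{0i}=1$ for all clients and all other costs are zero. The cost of a routing is then its number of vehicles.

### 2.2 Two constants

Throughout, $k$ is a positive integer such that all demands are at most $1/k$. The choice $k=1$ imposes no restriction. Define
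$$q_1=\dots=q_k=k,\qquad q_{k+1}=k+1,\qquad q_{\tau+1}=q_\tau(q_\tau+1)\quad(\tau>k).$$
If $q_\sigma<q_\tau$, then $q_\sigma+1$ divides $q_\tau$. By induction,
$$\sum_{\tau=1}^{L}\frac1{q_\tau+1}=1-\frac1{q_{L+1}}\qquad(L\ge k).\tag{1}$$
Our bounds are expressed in
$$h_k=\sum_{\tau=1}^\infty\frac1{q_\tau}\qquad\text{and}\qquad g_k=\begin{cases}17/10&\text{if }k=1,\\ 1+1/k&\text{if }k\ge2.\end{cases}$$
In particular, $h_1=1+\frac12+\frac16+\frac1{42}+\dots=1.69103\ldots$, and $1<h_k<g_k<2$ for all $k$.

## 3 Assigning time windows from one scenario

In this section, we place the time windows around the service times of one scenario and serve the other scenarios by splitting its routes.

Let $r_i=c_{0i}+c_{i,n+1}$ be the cost of serving client $i$ alone. For a route $R$ and a routing $X$, let $r(R)=\max_{i\in R}r_i$ and $r(X)=\sum_{R\in X}r(R)$. The triangle inequalities give the following.

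**Observation 1.** *Every nonempty subsequence of a route is a route with the same service times and no larger cost. In particular, $r(R)\le c(R)$.*

### 3.1 Weights

Let $\mu=\min\{1/2,1/k\}$. A client is *small* if its demand is at most $\mu$, and *large* otherwise. A large client has weight $f=1$. A small client with demand $x$ has weight $f(x)=\alpha x+v(x)$, where

- for $k=1$: $\alpha=\frac65$ and $v(x)=\min\{\frac1{10},\ \frac35\max\{0,x-\frac16\}\}$;
- for $k\ge2$: $\alpha=1+\frac1k$ and $v(x)=0$.

Small clients have weight less than 1. We write $d(S)$, $f(S)$ and $v(S)$ for sums over a set $S$ of clients. We need two properties of these weights, which are standard in the analysis of First Fit.

**Lemma 2.**

*(a) If $d(S)\le1$, then $f(S)\le g_k$.*

*(b) Let $a\ge0$, and let $S$ be a set of small clients whose demands all exceed $a$. If $1-\mu<d(S)\le1$, then*
$$f(S)+\alpha\max\{a,\,1-d(S)\}\ge1+\alpha a.$$

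*Proof.* See Appendix A. □

### 3.2 Loading two vehicles at a time

Consider a sequence of small clients and a number $\theta\in[0,1]$. Let $F_i$ be the total weight of the first $i$ clients. We call $\theta,\theta+1,\theta+2,\dots$ the *marks*. The $i$-th client is an *opener* if $[F_{i-1},F_i)$ contains a mark. If $\theta$ is uniformly distributed, a client is an opener with probability equal to its weight.

The clients are loaded in order, as follows.

1. At first only an *initial vehicle* of capacity $\theta$ is open. It receives the clients that precede the first opener.
2. Just before an opener is loaded, we keep one open vehicle with the largest residual capacity and close the other, if there is one. The vehicle that is kept is called *old*. We then open an empty *new* vehicle of capacity 1.
3. The opener and the clients that follow it before the next opener each go into the old vehicle if they fit, and into the new vehicle otherwise.

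**Lemma 3.** *This procedure never exceeds the capacity of a vehicle.*

*Proof.* After $i$ clients, let $b$ be the largest residual capacity of an open vehicle. Let $u$ be the distance from $F_i$ to the smallest mark that is at least $F_i$. We show by induction that no capacity is exceeded and that
$$b\ge\mu\qquad\text{or}\qquad\alpha b\ge u.\tag{2}$$

Given (2), the next client fits. Indeed, an opener fits into the empty new vehicle. Any other client has a demand $x\le\mu$ with $\alpha x\le f(x)\le u$, and hence $x\le b$.

It remains to verify (2). Before the first opener, $b\ge\theta-F_i=u$, which suffices as $\alpha\ge1$.

Otherwise, let $o$ be the most recent opener, and let $b_0$ and $u_0$ be the values of $b$ and $u$ just before step 2 was applied to $o$. Let $S_{\rm old}$ and $S_{\rm new}$ be the clients from $o$ onward that were put into the old and the new vehicle. Exactly one mark has been passed since then, so
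$$u=u_0+1-f(S_{\rm old})-f(S_{\rm new}).$$

Let $a=b_0-d(S_{\rm old})\ge0$ be the residual capacity of the old vehicle. We claim that $\alpha a\ge u_0-f(S_{\rm old})$. If $\alpha b_0\ge u_0$, this follows from $f(S_{\rm old})\ge\alpha d(S_{\rm old})$. If $b_0\ge\mu$, then $o\in S_{\rm old}$, and the right-hand side is negative because the weight of $o$ exceeds $u_0$. Therefore
$$u\le1+\alpha a-f(S_{\rm new}).$$

No client of $S_{\rm new}$ fitted into the old vehicle, so all their demands exceed $a$. Moreover, $b=\max\{a,1-d(S_{\rm new})\}$. If $b<\mu$, then Lemma 2(b) applies to $S_{\rm new}$ and gives $\alpha b\ge u$. □

### 3.3 Splitting a route

**Proposition 4.** *For any route $R$ and any demands $0<d_i\le1/k$, the route can be partitioned into subsequences of demand at most 1 whose total cost is at most*
$$2c(R)-r(R)+\sum_{i\in R}f(d_i)\,r_i.\tag{3}$$

*Proof.* Number the clients of $R$ as $1,\dots,\ell$ in visiting order, and let $p$ be a client with $r_p=r(R)$. Serve every large client alone, at cost $r_i=f(d_i)r_i$.

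Draw $\theta$ uniformly from $[0,1]$. Apply the procedure of Section 3.2 twice:

- to the small clients among $p,p+1,\dots,\ell$, with parameter $\theta$;
- to the small clients among $p-1,p-2,\dots,1$, with parameter $1-\theta$.

Merge the two initial vehicles into one. By Lemma 3, all loads are at most 1. Each vehicle visits its clients in their original order, and empty vehicles are discarded.

Let $P_i$ be the cost along $R$ from the starting depot to client $i$, and put
$$A_i=P_i-c_{0i},\qquad B_i=P_i+c_{i,n+1}.$$
Both sequences are nondecreasing by the triangle inequality. Furthermore, $A_1=0$, $B_\ell=c(R)$ and $B_i-A_i=r_i$. A vehicle whose clients lie in $\{i,\dots,j\}$ costs at most
$$c_{0i}+P_j-P_i+c_{j,n+1}=B_j-A_i.$$

The *anchor* of a vehicle is the opener at which it was opened, or $p$ for the merged vehicle. Its *span* is the smallest interval of indices that contains its clients and its anchor. A vehicle with anchor $o$ and span $[i,j]$ costs at most
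$$B_j-A_i=r_o+(B_j-B_o)+(A_o-A_i).\tag{4}$$
The second term is a sum of increments $B_{l+1}-B_l$ with $l\ge p$. The third is a sum of increments $A_{l+1}-A_l$ with $l<p$.

Each increment is charged to at most two vehicles, because such a vehicle must be open when the procedure passes between positions $l$ and $l+1$. Hence the last two terms of (4), summed over all vehicles, are at most
$$2(B_\ell-B_p)+2(A_p-A_1)=2c(R)-2r(R).$$

The terms $r_o$ sum to at most $r(R)$ plus the sum of $r_i$ over all openers. A small client $i$ is an opener with probability $f(d_i)$. The expected total cost is thus at most (3), so some $\theta$ achieves this bound. □

The set of openers changes at only $O(\ell)$ values of $\theta$. A suitable partition can therefore be found in polynomial time.

For the fleet objective, the order of the clients does not matter and better weights are available. Let $\beta(x)=\frac1{j(j+1)}$ for $x\in(\frac1{j+1},\frac1j]$. For $k=1$, the next lemma is due to Epstein and Levin (2008).

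**Lemma 5.** *Let $S$ be a set of clients with demands at most $1/k$.*

*(a) The set $S$ can be partitioned into at most $1+d(S)+\beta(S)$ sets of demand at most 1.*

*(b) If $d(S)\le1$, then $d(S)+\beta(S)\le h_k$.*

*Proof.* See Appendix B. □

### 3.4 The upper bound

**Theorem 6.** *Suppose that all demands lie in $(0,1/k]$. For each $\omega\in\Omega$, let $X_\omega$ be any routing for $\omega$, and let $y^\omega$ be a time window assignment that contains its service times. Then*
$$\sum_{\omega\in\Omega}p_\omega Z(y^\omega)\le\sum_{\omega\in\Omega}p_\omega\bigl(1+(1-p_\omega)g_k\bigr)\,c(X_\omega).\tag{5}$$
*For the fleet objective, (5) holds with $h_k$ in place of $g_k$.*

*Proof.* Clearly $Z_\omega(y^\omega)\le c(X_\omega)$. For $\omega'\ne\omega$, split the routes of $X_\omega$ by Proposition 4, using the demands of $\omega'$. By Observation 1, the result respects $y^\omega$.

Applying Lemma 2(a) to each route of $X_{\omega'}$ gives $\sum_{i\in V'}f(d_i^{\omega'})r_i\le g_k\,r(X_{\omega'})$. Hence
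$$Z_{\omega'}(y^\omega)\le2c(X_\omega)-r(X_\omega)+g_k\,r(X_{\omega'}).$$
Add the same inequality with $\omega$ and $\omega'$ interchanged. Since $g_k\ge1$ and $r(X)\le c(X)$, we obtain
$$Z_{\omega'}(y^\omega)+Z_\omega(y^{\omega'})\le(1+g_k)\bigl(c(X_\omega)+c(X_{\omega'})\bigr).\tag{6}$$
Multiply (6) by $p_\omega p_{\omega'}$, sum over the unordered pairs, and add the terms $p_\omega^2Z_\omega(y^\omega)$. This gives (5).

For the fleet objective, split the routes by Lemma 5(a) instead. Lemma 5(b) then gives $Z_{\omega'}(y^\omega)\le c(X_\omega)+h_k\,c(X_{\omega'})$, so (6) holds with $h_k$. □

The theorem holds for all widths, including $w_i=0$. The routings need not be optimal. Thus any $\rho$-approximation algorithm for the VRPTW yields a $2.7\rho$-approximation algorithm for the TWAVRP with explicitly listed scenarios.

## 4 Worst-case instances

Fix $k$, a number $K\ge2$ of equally likely scenarios, and a fraction $\gamma\in[0,1)$. We construct instances in which the widths may be any numbers with $w_i\le\gamma(e_i-s_i)$. The construction uses positive integers $L$ and $m$, and numbers
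$$M>\frac2{1-\gamma},\qquad D>\frac{2K}{1-\gamma},\qquad\Lambda\ge D.$$

Each scenario has a *block* of clients whose demand is substantial only in that scenario. There are also $m$ *groups* of clients whose demand is always tiny. The time windows will allow each group to ride along with at most one block. They will also make it costly to mix different demand sizes within a block.

### 4.1 Construction

**Blocks.** For $\omega=1,\dots,K$, block $H_\omega$ has $N=Lm$ clients, labeled $(\tau,j)$ with $1\le\tau\le L$ and $1\le j\le m$. We call $\tau$ the *type*, and we order the block lexicographically. If $u=(\tau,j)$ is the $\nu$-th client in this order, then
$$s_u=2\omega+\frac{\nu-1}N,\qquad e_u=s_u+W_u,\qquad W_u=\frac{M^{\,j-\tau m}}N\le\frac1N.$$
All windows of $H_\omega$ lie in $[2\omega,2\omega+1]$. For $u<v$ in the same block, set
$$t_{uv}=t_{vu}=\begin{cases}e_v-e_u&\text{if $u$ and $v$ have the same type,}\\ s_v-s_u&\text{otherwise.}\end{cases}$$

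**Groups.** Each of the $m$ groups has $K-1$ clients, called *links*, with indices $i=1,\dots,K-1$. A link with index $i$ has the exogenous window
$$[\,2i+2-D,\ 2i+1+D\,].$$

**Other travel times.** The travel time is 1 within a group and $2D$ between different groups. It is $D$ between a group and a block, and also between different blocks. The travel time between a depot and any client is $\Lambda$, and the depot hours are wide enough to impose no restriction. Negative times can be removed by a common shift.

We check the triangle inequality. Within a block, $t_{uv}$ exceeds $|s_u-s_v|$ by at least 0 and at most $1/N$. A detour through a client that is not between $u$ and $v$ has length at least $|s_u-s_v|+2/N$. For a client between $u$ and $v$, either all three have the same type and equality holds, or $t_{uv}=|s_u-s_v|$ and the inequality is immediate.

The remaining cases hold because blocks and groups have diameter at most 1, while the travel time between any two of them is a constant in $\{D,2D\}$.

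**Demands.** In scenario $\omega$, each type $\tau$ client of $H_\omega$ has demand $\frac1{q_\tau+1}+\delta$. All other clients have demand $\delta$. By (1), we can choose $\delta>0$ so small that all demands are at most $1/k$ and
$$\sum_{\tau=1}^L\frac1{q_\tau+1}+n\delta\le1.\tag{7}$$

### 4.2 Routing without assigned windows

**Lemma 7.** *Every scenario has a routing with $m+(K-1)L$ routes. These routings can be chosen such that no two clients appear in one order on a route of one scenario and in the opposite order on a route of another.*

*Proof.* In scenario $\omega$, route $j\in\{1,\dots,m\}$ serves in turn

1. the links $1,\dots,\omega-1$ of group $j$, at the start of their windows;
2. the clients $(1,j),\dots,(L,j)$ of $H_\omega$, at the start of their windows;
3. the links $\omega,\dots,K-1$ of group $j$, at the end of their windows.

Link $\omega-1$, if present, is served at time $2\omega-D$, and link $\omega$ at time $2\omega+1+D$. The travel times are therefore respected.

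In each of the other blocks, one route per type serves the $m$ clients of that type in increasing order, at the end of their windows. All loads are feasible by (7).

The links of a group and the clients of a block are always visited in increasing order. A link shares a route with a client of $H_\omega$ only in scenario $\omega$. This proves the second statement. □

### 4.3 Routing with assigned windows

Fix an arbitrary assignment $y$. In this subsection, all routes respect $y$. A block client $u$ is called *early* if $y_u\le s_u+W_u/M$. Let $a_\omega$ be the largest number of early clients of a single type in $H_\omega$.

**Lemma 8.** *A route visits at most one block. If it visits clients $u<v$ of that block, then:*

*(a) if their types differ, $u$ is early;*

*(b) if their types are equal, $v$ is not early.*

*Proof.* All block windows lie in $[2,2K+1]$ and $D>2K$, which gives the first statement. Since $e_u\le s_v$, client $u$ is served before $v$, so $t_v-t_u\ge t_{uv}$.

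In case (a), we have $W_v\le W_u/M$. Hence
$$y_u\le t_u\le e_v-(s_v-s_u)=s_u+W_v\le s_u+W_u/M.$$

In case (b), we have $W_u\le W_v/M$. Hence
$$t_v\ge s_u+(e_v-e_u)=e_v-W_u\ge s_v+(1-1/M)W_v.$$
If $v$ were early, then $t_v\le s_v+(1/M+\gamma)W_v$. This contradicts $M>2/(1-\gamma)$. □

**Lemma 9.** *In scenario $\omega$, the number of routes that visit $H_\omega$ is at least*
$$m\sum_{\tau=1}^L\frac1{q_\tau}-(h_k-1)a_\omega.$$

*Proof.* Give each type $\tau$ client of $H_\omega$ the value $1/q_\tau$. Consider a route that visits $H_\omega$, and let $\tau$ be the highest type on it. By Lemma 8, each lower type on the route has exactly one client there, and this client is early.

Let $E$ be the set of types $\sigma$ on the route with $q_\sigma<q_\tau$, and put $\lambda=\sum_{\sigma\in E}1/(q_\sigma+1)$. Let $n'$ be the number of other block clients on the route. Each of them has demand greater than $1/(q_\tau+1)$, so
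$$n'<(1-\lambda)(q_\tau+1)\le(1-\lambda)q_\tau+1.$$
By the divisibility noted in Section 2.2, $(1-\lambda)q_\tau$ is an integer. It follows that $n'/q_\tau\le1-\lambda$. The value of the route is thus at most
$$1+\sum_{\sigma\in E}\Bigl(\frac1{q_\sigma}-\frac1{q_\sigma+1}\Bigr).$$

Each type belongs to $E$ for at most $a_\omega$ routes. By (1), the differences above sum to $h_k-1$ over all $\sigma\ge1$. The total value $m\sum_{\tau\le L}1/q_\tau$ is therefore at most the number of routes plus $(h_k-1)a_\omega$. □

Next, we count the routes that avoid $H_\omega$. A link is a *front link* if its endogenous window starts no later than $2K+1-D$, and a *rear link* otherwise. A link with index $i$ is *stranded* in scenario $\omega$ if it is a rear link with $i<\omega$ or a front link with $i\ge\omega$.

**Lemma 10.** *A link that is stranded in scenario $\omega$ cannot share a route with a client of $H_\omega$, or with a link of another group that is stranded in $\omega$. Every group contains a stranded link in at least $K-1$ scenarios.*

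*Proof.* The exogenous windows allow a link with index $i$ to precede a client of $H_\omega$ only if $i<\omega$, and to follow one only if $i\ge\omega$. A rear link cannot precede any block client, as the vehicle would arrive after time $2K+1$. A front link is served no later than
$$2K+1-D+2\gamma D<D,\tag{8}$$
so it cannot follow any block client. Hence a stranded link cannot share a route with $H_\omega$.

Suppose that a route serves a stranded link with index $i$, and later a stranded link of another group with index $i'$. Their service times differ by at least $2D$, so the first is served by time $2i'+1-D$. This has two implications. The first link is a front link, so $i\ge\omega$. Also $2i+2-D\le2i'+1-D$, so $i'>i$.

The second link is stranded and has $i'\ge\omega$, so it is a front link too. But it is served no earlier than $2i+2+D$, which contradicts (8).

Finally, a group has no stranded link in scenario $\omega$ only if its front links are exactly those with $i<\omega$. This holds for at most one $\omega$. □

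**Proposition 11.** *For every time window assignment, the expected number of vehicles is at least*
$$m\Bigl(1+\sum_{\tau=1}^L\frac1{q_\tau}-\frac{h_k}K\Bigr).\tag{9}$$

*Proof.* Take any routings that respect the assignment. Let $n_\omega$ be the number of routes of scenario $\omega$ that avoid $H_\omega$, and let $a=\sum_\omega a_\omega$.

By Lemma 10, $\sum_\omega n_\omega\ge(K-1)m$. By Lemma 8, different blocks need different routes, and so do early clients of the same type. Hence $n_\omega\ge a-a_\omega$, which gives $\sum_\omega n_\omega\ge(K-1)a$.

Together with Lemma 9, the number of routes over all scenarios is at least
$$Km\sum_{\tau=1}^L\frac1{q_\tau}-(h_k-1)a+(K-1)\max\{a,m\}\ \ge\ Km\sum_{\tau=1}^L\frac1{q_\tau}+(K-h_k)\max\{a,m\}.$$
Since $K\ge2>h_k$, we may replace the maximum by $m$. Dividing by $K$ gives (9). □

## 5 Worst-case results

### 5.1 The price of consistency

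Let $\Pi(K,k)$ be the supremum of $\mathrm{OPT}/\mathrm{WS}$ over the instances of Section 2 with $K$ equally likely scenarios and demands in $(0,1/k]$. Let $\Pi(k)$ be the supremum when the number of scenarios and their probabilities are arbitrary.

**Theorem 12.** ***Price of consistency:*** *For all $K\ge2$ and $k\ge1$,*
$$1+\Bigl(1-\frac1K\Bigr)h_k\ \le\ \Pi(K,k)\ \le\ 1+\Bigl(1-\frac1K\Bigr)g_k$$
*and*
$$1+h_k\ \le\ \Pi(k)\ \le\ 1+g_k.$$
*For the fleet objective, both suprema equal their lower bounds. For every $\gamma\in[0,1)$, the lower bounds also hold when the costs are symmetric and equal to the travel times, and $w_i=\gamma(e_i-s_i)$ for all clients.*

*Proof.* Apply Theorem 6 to optimal routings. The left-hand side of (5) is at least $\mathrm{OPT}$, which gives all upper bounds.

For the fleet objective, Lemma 7 and Proposition 11 show that the instances of Section 4 satisfy
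$$\frac{\mathrm{OPT}}{\mathrm{WS}}\ge\frac m{m+(K-1)L}\Bigl(1+\sum_{\tau=1}^L\frac1{q_\tau}-\frac{h_k}K\Bigr).\tag{10}$$
Letting $m\to\infty$ and then $L\to\infty$ gives $1+(1-1/K)h_k$.

If costs equal travel times, every route costs between $2\Lambda$ and $2\Lambda+2Dn$. Then (10) holds up to a factor that tends to 1 as $\Lambda\to\infty$. The lower bound on $\Pi(k)$ follows by letting $K\to\infty$. □

Table 1 lists some values. As the demands become small, both bounds on $\Pi(k)$ tend to 2.

| Largest demand | $K=2$ | $K=3$ | Any distribution |
|---|---|---|---|
| $1$ | 1.845 – 1.850 | 2.127 – 2.134 | 2.691 – 2.700 |
| $1/2$ | 1.711 – 1.750 | 1.948 – 2.000 | 2.423 – 2.500 |
| $1/3$ | 1.651 – 1.667 | 1.868 – 1.889 | 2.302 – 2.334 |
| $1/6$ | 1.580 – 1.584 | 1.774 – 1.778 | 2.161 – 2.167 |

Table 1: Bounds on the worst-case price of consistency, rounded outward.

### 5.2 Precedence inequalities

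Consider the relaxation of the TWAVRP that selects an integer routing for each scenario, subject to all precedence inequalities of Dalmeijer and Spliet (2016, Theorem 4). Let $\mathrm{PREC}$ be its optimal value, so that $\mathrm{WS}\le\mathrm{PREC}\le\mathrm{OPT}$.

We need only one property of these inequalities, which follows from Lemma 3 of that paper. Integer routings can violate a precedence inequality only if some client $i$ precedes some client $j$ on a route of one scenario, while $j$ precedes $i$ on a route of another.

**Corollary 13.** *Theorem 12 remains true if $\mathrm{WS}$ is replaced by $\mathrm{PREC}$.*

*Proof.* The upper bounds follow from $\mathrm{PREC}\ge\mathrm{WS}$. The lower bounds estimate $\mathrm{WS}$ only through the routings of Lemma 7, and these satisfy all precedence inequalities. □

### 5.3 Sampled scenarios

In practice, the scenarios are often a sample from an unknown distribution. An *$S$-sample method* receives the network and $S$ independent demand scenarios, and returns an assignment $y$. It may be randomized and may use unlimited computation. An example is to solve the TWAVRP on the sample exactly. Both $Z(y)$ and $\mathrm{OPT}$ now refer to the true distribution.

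**Theorem 14.** *Consider finite distributions of demands in $(0,1/k]$.*

*(a) There is a one-sample method with $\mathbb E[Z(y)]\le(1+g_k)\mathrm{OPT}$ on every instance. For the fleet objective, its factor is $1+h_k$.*

*(b) For every $S$ and $\varepsilon>0$, there is a network on which every $S$-sample method has $\mathbb E[Z(y)]\ge(1+h_k-\varepsilon)\mathrm{OPT}$ for some distribution. This holds for the fleet objective, and also for symmetric costs equal to the travel times.*

*Proof.* For (a), solve the VRPTW of the sample and place the windows around its service times. Theorem 6 and $\mathrm{WS}\le\mathrm{OPT}$ give the result.

For (b), take $T>S$ copies of the clients of Section 4, with common depots. Shift the windows of copy $x$ by $4Dx$, and let the travel time between different copies be $D$. Each copy has diameter at most $2D$, so the triangle inequality holds. Choose $\delta$ such that (7) holds for the total number of clients.

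For each $\varphi\in\{1,\dots,K\}^T$, define a distribution as follows. A copy $x$ is drawn uniformly and receives the demands of scenario $\varphi_x$. All other clients have demand $\delta$.

To bound the optimum, use the routing of Lemma 7 for scenario $\varphi_x$ in each copy $x$. For each $l$, concatenate the $l$-th routes of all copies. This respects the travel times, because the windows of a copy lie in $[-D,2D]$ before shifting. By (7), the resulting routing is feasible whichever copy is drawn. Hence one assignment serves the whole distribution with $m+(K-1)L$ vehicles.

Now draw $\varphi$ uniformly, and condition on the samples and on the output $y$. At least $T-S$ copies were not sampled, and for each of them $\varphi_x$ is still uniform. Deleting all other copies from a routing leaves a routing of copy $x$. By Proposition 11, the expected number of vehicles is therefore at least $1-S/T$ times (9). Since this holds on average over $\varphi$, it holds for some fixed $\varphi$.

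For this distribution, the ratio is at least $1-S/T$ times the right-hand side of (10). Choose $T$, $K$ and $L$ large, and then $m$. If costs equal travel times, finally choose $\Lambda$ large. □

## 6 Conclusion

For the TWAVRP with positive demands, promising time windows multiplies the expected routing cost by at most 2.7, and it can multiply it by 2.691. For the fleet objective the worst-case factor is exactly $1+h_1=2.69103\ldots$. One sampled VRPTW achieves the upper bounds in expectation. The lower bound persists when all precedence inequalities are added to the benchmark, and it applies to every method with a fixed number of samples.

We have not determined the exact constant for general costs. The remaining gap comes from the weights in Proposition 4, which are less economical than those of Lemma 5.

Our worst-case instances are not Euclidean, and their exogenous windows have very different lengths. It would be useful to know how much smaller the price of consistency is in the plane when all clients have the same opening hours.

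## A Proof of Lemma 2

(a) For $k\ge2$, we have $f(S)=g_k\,d(S)$. Let $k=1$. Small clients satisfy $f(x)\le\frac32x$, which settles the case without a large client.

If $S$ contains a large client, the other clients have total demand below $\frac12$. At most two of them have demand above $\frac16$. If there are two, their $v$-values sum to at most $\frac35(\frac12-\frac13)=\frac1{10}$. A single $v$-value is also at most $\frac1{10}$. Hence $f(S)\le1+\frac35+\frac1{10}=\frac{17}{10}$.

(b) We have $f(S)+\alpha(1-d(S))=\alpha+v(S)$. It therefore suffices to show that
$$\alpha+v(S)\ge1+\alpha a\qquad\text{or}\qquad f(S)\ge1.$$

Let $k\ge2$. Then $|S|\ge k$, because $d(S)>1-\frac1k$. If $a\le\frac1{k+1}$, then $\alpha(1-a)\ge1$ and the first inequality holds. Otherwise every weight exceeds $\frac1k$, and the second holds.

Let $k=1$. Then $|S|\ge2$. If $a\le\frac13$, then $v(S)\ge\frac65(a-\frac16)$, which is the first inequality. Otherwise every weight exceeds $\frac12$, and the second holds. □

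## B Proof of Lemma 5

We say that a demand $x\in(\frac1{j+1},\frac1j]$ has *class* $j$. In this appendix, its weight is $x+\beta(x)$. This weight exceeds $\frac1j$, and
$$\frac x{j+1}\le\beta(x)\le\frac xj.$$

(a) Process the demands in nonincreasing order, and put each into the first bin in which it fits. Let $J$ be the class of the demand that opens the last bin, and disregard all later demands. Every other bin then has load above $1-\frac1J$ and contains only classes up to $J$. Its weight is thus at least
$$\Bigl(1-\frac1J\Bigr)\Bigl(1+\frac1{J+1}\Bigr)=1-\frac2{J(J+1)}.$$

Consider such a bin. Let $j$ be the class of its first demand, and let $j'\ge j$ be the class of the first demand of the next bin. If $j=1$ or $j'=j$, the bin contains $j$ demands of class $j$, so its weight exceeds 1.

Otherwise $3\le j'\le J$, and different bins of this kind have different values of $j'$. When the next bin was opened, the load already exceeded $1-\frac1{j'}$ and consisted of classes up to $j'$. The $\beta$-values in the bin therefore sum to at least
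$$\frac{j'-1}{j'(j'+1)}\ge\frac1{j'+3}.$$
If $j'\le J-3$, the weight of the bin is again at least 1.

Apart from the last bin, the number of bins with weight below 1 is thus at most $\min\{3,\max\{0,J-2\}\}\le\frac{J+1}2$. Their total shortfall is at most $\frac1J$, which is less than the weight of the last bin. Hence the total weight is at least the number of bins minus one.

(b) For a positive integer $t$, write $t^+=t(t+1)$ and let
$$G(t)=\frac1t+\frac1{t^+}+\frac1{(t^+)^+}+\cdots.$$
Then $h_k=1+G(k+1)$.

We first show by induction on $|S|$ that $d(S)\le\frac1t$ implies $\beta(S)\le G(t^+)$. All classes in $S$ are at least $t$. If class $t$ does not occur, then $\beta(S)\le d(S)/(t+1)\le1/t^+$. If it does occur, remove one such demand. Its $\beta$-value is $1/t^+$, and the remaining demand is at most $1/t^+$. By induction,
$$\beta(S)\le\frac1{t^+}+G\bigl((t^+)^+\bigr)=G(t^+).$$

Now let $d(S)\le1$, and let $i\le k$ be the number of demands of class $k$. If $i=k$, the other demands sum to at most $\frac1{k+1}$, so
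$$\beta(S)\le\frac1{k+1}+G\bigl((k+1)^+\bigr)=G(k+1).$$
If $i<k$, then
$$\beta(S)\le\frac i{k(k+1)}+\frac1{k+1}\Bigl(1-\frac i{k+1}\Bigr)=\frac1{k+1}+\frac i{k(k+1)^2}\le\frac1{k+1}+\frac1{(k+1)(k+2)}.$$
In both cases $\beta(S)\le G(k+1)=h_k-1$. □
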